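\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,xspace,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newcommand{\ourmethod}{\textsc{FiberCheck}\xspace}
\newcommand{\copycop}{\textsc{CopyCop}\xspace}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\be}{\bm{e}}
\newcommand{\bn}{\bm{n}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bz}{\bm{z}}
\newcommand{\hbh}{\hat{\bm{h}}}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\ourmethod: Ownership Verification for Graph Neural Networks\\ under Arbitrary Distortion}
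\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurate must a copy of a GNN be before no transformation of its embeddings can hide it?
Nandakumar and Chakrabarti proved that a copy whose embeddings pass through a bi-Lipschitz map of distortion $\kappa$ is detected if its reconstruction error is $O(\kappa^{-4})$.
We remove the dependence on $\kappa$.
When the victim's Jacobian has full rank, which its owner can check, our algorithm (named \ourmethod) tolerates a constant error at every distortion.
If independent models also satisfy a rank condition, the distortion costs only $O(\log\kappa)$ extra queries, and $O(\log\log\kappa)$ when the two embedding dimensions agree.
We prove matching lower bounds against all adaptive randomized tests in embedding dimension at least two.
Without any rank condition, we raise the tolerance to order $\kappa^{-2}$, and show that no test can do better.
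\end{abstract}

\section{Introduction}
\label{sec:intro}

A Graph Neural Network (GNN) that serves node embeddings can be copied by anyone who queries it often enough.
The adversary fits a model to the answers, up to a reconstruction error $\epsilon$, and passes its outputs through a transformation $\phi$.
The owner of the victim GNN can only query the resulting model, and must tell it apart from one that was trained independently.

Nandakumar and Chakrabarti~\citep{copycop} gave a guarantee for this task that allows any architecture and a broad class of transformations.
Their method, \copycop, finds directions in which the victim's embedding is stationary, and measures how much the suspect's embedding changes after a step of length $\delta$.
Suppose $\phi$ fixes the origin and is bi-Lipschitz with distortion $\kappa$.
Then the score of a surrogate is $O(\kappa^2\max(\epsilon/\delta,\delta))$, while the score of an independent model is bounded away from zero.
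Their main theorem~\citep[Theorem~3.15]{copycop} concludes that the test is correct with high probability, given enough samples.
For the two scores to separate, this argument needs
\begin{equation}
\delta=O(\kappa^{-2})\quad\text{and}\quad \epsilon=O(\delta/\kappa^{2}),\qquad\text{so that}\quad \epsilon=O(\kappa^{-4}).
\label{eq:old}
\end{equation}

However, the adversary chooses $\kappa$.
Multiplying one coordinate of the embedding by a large number makes $\kappa$ large, and a linear downstream layer can undo it.
So every imperfect copy can be moved outside the range~\eqref{eq:old} at no cost in accuracy.
This leads to our question: \emph{is there a level of reconstruction error below which a surrogate is detectable at every distortion, and how many queries does detection take?}

\subsection{Our Contributions}

We propose \ourmethod, a test whose error tolerance does not depend on $\kappa$ (Theorem~\ref{thm:main}).
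It needs the victim's Jacobian to have full rank at the points that we probe.
We also determine the best tolerance without that condition (Theorem~\ref{thm:special}).
Table~\ref{tab:results} lists the guarantees.
Both theorems weaken two hypotheses of~\citep{copycop}.
The transformation need not fix the origin or have a Lipschitz inverse, so translations and odd powers are covered.
Also, an independent model need not respond to the victim's stationary points as it does to random points~\citep[Assumption~3.13]{copycop}.

\begin{table}[t]
\centering
\small
\begin{tabular}{llll}
\toprule
& \textbf{Rank condition on} & \textbf{Tolerated error} & \textbf{Queries}\\
\midrule
\copycop~\citep{copycop} & neither model & $\kappa^{-4}$ & not quantified\\
Theorem~\ref{thm:special} & neither model & $\kappa^{-2}$ (optimal) & $\ell$ (optimal)\\
Theorem~\ref{thm:main}(a) & victim & $1$ (optimal) & $\ell+\kappa^{d(d+1)}$\\
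Theorem~\ref{thm:main}(b), $d'>d$ & victim and independent & $1$ (optimal) & $\ell+\log\kappa$ (optimal)\\
Theorem~\ref{thm:main}(c), $d'=d$ & victim and independent & $1$ (optimal) & $\ell+\log\log\kappa$ (optimal, $d\ge2$)\\
\bottomrule
\end{tabular}
\caption{{\em Guarantees, up to factors independent of $\kappa$:}
The victim and the suspect have embedding dimensions $d$ and $d'$.
Here $\ell=\lceil\gamma^{-1}\ln(1/\eta)\rceil$, where $\eta$ is the failure probability and $\gamma$ is the fraction of the victim's stationary points at which an independent model is clearly not stationary.
No rank or smoothness condition is placed on surrogates.}
\label{tab:results}
\end{table}

The main idea is to follow the level sets, or fibers, of the \emph{suspect}.
When the victim's embedding stays fixed, a surrogate's embedding can still move a long way, because $\phi$ magnifies the reconstruction error.
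But when the surrogate's embedding stays fixed, the victim's can only move by $O(\epsilon)$, whatever $\phi$ is.
So we look for two inputs that the suspect nearly identifies and the victim separates.
Such inputs may not exist.
We prove that in this case, an independent model has a point where its Jacobian has rank above $d$, and that we can find one.
A constant number of random queries then confirms that the suspect's outputs fill too many dimensions to be a transformed copy.

We also prove that the logarithmic and doubly logarithmic costs are unavoidable (Theorem~\ref{thm:lower}).
In particular, adding a single output coordinate makes the cost of distortion exponentially larger for the owner.

Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:prop} presents the tests and their guarantees, Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conc} concludes.
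The Appendix contains all proofs.

\section{Related Work}
\label{sec:related}

Our results draw on work in model ownership, in the comparison of representations, and in query complexity.

\textbf{Model stealing and watermarks:}
GNNs can be extracted from their query responses~\citep{shen22}.
Watermarks defend against theft by altering the victim's training~\citep{pregip}, but extraction often removes them~\citep{lukas21,copycop}.
CREDIT~\citep{credit} adds Gaussian noise to the victim's outputs and bounds the errors of a test based on mutual information.
We leave the victim unchanged.

\textbf{Fingerprints:}
GrOVe~\citep{grove} compares the embeddings of the two models directly.
CITED~\citep{cited} has guarantees for surrogates whose parameters are close to the victim's.
The closest work is \copycop~\citep{copycop}.
We take from it the model of a surrogate, the use of stationary points, and the premise that independent models do not share all of them.
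Our Algorithm~\ref{alg:special} is a calibrated variant of its test.

\textbf{Level sets of neural networks:}
Inputs with the same representation are known as metamers~\citep{feather19}.
Nanda et al.~\citep{nanda22} compare two networks by generating such inputs for one and evaluating them on the other.
Bradshaw~\citep{bradshaw26} computes points on a model's level sets by Newton's method, and uses those of the owner's model as a fingerprint.
Thus, comparing models through level sets is an existing idea.
We contribute a black-box test that withstands both reconstruction error and transformation, covers suspects that have no metamers, and has optimal cost.

\textbf{Query complexity:}
Finding a zero of a smooth univariate function has doubly logarithmic average-case cost~\citep{nrw95}.
Our $\log\log\kappa$ bound is similar in spirit, but concerns a decision problem in which the test need not find any zero.
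Its proof uses Patarin's method of comparing transcript probabilities~\citep{patarin08}.
Our hard transformations are shears built from Lipschitz extensions, a device also used in~\citep{mmmr18}.
Testing the dimension of a finite data set is studied in~\citep{ks03}.

\section{Proposed Method}
\label{sec:prop}

We follow the setting of~\citep{copycop}.
An input is a tuple $y=(G,X,i)$, where $G$ is a graph on $n$ nodes, $X\in\R^{D\times n}$ holds the node features, and $i$ is a node.
It is \emph{feasible} if $(G,X)$ lies in the support of the data distribution.
A GNN $F$ is any measurable function that assigns an embedding $\bh_i(G,X;F)$ to each input.
We write $\bh(y)\in\R^d$ for the embedding of the victim $M$, and $\bz(y)\in\R^{d'}$ for that of the suspect $Z$.
We know $M$, and we count the queries made to $Z$, whose answers are exact.

Fix $\delta\in(0,1]$, and let $\mathcal{Y}$ be the set of inputs obtained from feasible ones by changing $X$ by at most $\delta$ in Frobenius norm.
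Throughout, $K\ge1$, $\kappa\ge4$, and $\gamma,\eta\in(0,1/4]$ are known parameters.
Linear maps carry the operator norm, and $\sigma_j(\cdot)$ is the $j^{th}$ largest singular value (zero if there are fewer than $j$).
We write $\log$ for the base-two logarithm.

A \emph{probe} is a tuple $t=(G,X,i,V)$, where $(G,X,i)$ is feasible and $V:\R^{d+1}\to\R^{D\times n}$ is linear with $\|V\|\le1$.
It restricts a GNN $F$ to the function
\[
F_t(x)=\bh_i(G,X+Vx;F),\qquad x\in\R^{d+1},\ \|x\|\le\delta .
\]
The owner draws probes from a distribution $\mu$.
We call $F$ \emph{smooth} if the derivative $DF_t$ exists and is $K$-Lipschitz for $\mu$-almost every $t$.
The last basis vector $\be=\be_{d+1}$ plays the role of the stationary direction.

\begin{assumption}[Victim]
\label{A:victim}
$M$ is smooth, and $DM_t(0)\be=0$ for $\mu$-almost every $t$.
We know two feasible inputs $y_0,y_1$ with $\|\bh(y_0)-\bh(y_1)\|\ge1/K$.
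\end{assumption}

\begin{definition}[Surrogate model]
\label{defn:surrogate}
$Z$ is an \emph{$(\epsilon,\kappa)$-surrogate} of $M$ if there are functions $\hbh:\mathcal{Y}\to\R^d$ and $\phi:\R^d\to\R^{d'}$, and numbers $0<c\le C\le\kappa c$, such that $\|\hbh-\bh\|\le\epsilon$ and $\bz=\phi\circ\hbh$ on $\mathcal{Y}$, and
\begin{equation}
c\,(\|u-v\|-\epsilon)\;\le\;\|\phi(u)-\phi(v)\|\;\le\;C\|u-v\|\qquad\forall u,v\in\hbh(\mathcal{Y}).
\label{eq:phi}
\end{equation}
\end{definition}

As in~\citep{copycop}, $\hbh$ may be discontinuous, and we observe none of $\hbh,\phi,c,C$.

\begin{remark}
Every bi-Lipschitz map of distortion at most $\kappa$ satisfies~\eqref{eq:phi}.
If $\epsilon>0$ and $\bh$ is bounded, then so does \emph{every} injective, locally Lipschitz $\phi$, for some finite $\kappa$.
To see this, take a closed ball of radius at least $\epsilon$ that contains $\hbh(\mathcal{Y})$.
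Let $c$ be the minimum of $\|\phi(u)-\phi(v)\|/\|u-v\|$ over pairs in the ball with $\|u-v\|\ge\epsilon$, which is positive by compactness.
\end{remark}

A probe $t$ is a \emph{witness} for $Z$ if $\|DZ_t(0)\|\le K$ and $\|DZ_t(0)\be\|\ge1/K$.

\begin{assumption}[Independent models]
\label{A:indep}
If $Z$ is independent, then it is smooth, $\|\bz(y_0)-\bz(y_1)\|\le K$, and its witnesses have $\mu$-measure at least $\gamma$.
\end{assumption}

For a nonconstant victim and large enough $K$, Assumptions~\ref{A:victim} and~\ref{A:indep} follow from those of~\citep{copycop} (Remark~\ref{rem:compare} in the Appendix).
A test has \emph{failure probability $\eta$} if, on every independent model and every $(\epsilon,\kappa)$-surrogate, it returns the right label with probability at least $1-\eta$.

We first treat the case where $\epsilon$ is small in terms of $\kappa$, and then turn to the general case.

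\subsection{The Small Error Case}
\label{sec:prop:small}

Two queries suffice to control the unknown scale of $\phi$.

\begin{lemma}
\label{lem:scale}
Suppose Assumption~\ref{A:victim} holds, and $Z$ is an $(\epsilon,\kappa)$-surrogate with $\epsilon\le1/(6K)$.
If $\|\bz(y_0)-\bz(y_1)\|\le K$, then $C\le2K^2\kappa$.
\end{lemma}

This calibration loses one factor of $\kappa$, whereas the score of \copycop is normalized twice and loses two.
It also lets us judge each probe separately, so that one witness is enough.

\begin{algorithm}[h]
\caption{\ourmethod (Small error case)}
\label{alg:special}
\begin{algorithmic}[1]
\State $A\gets11K^4\kappa$, \ $\rho\gets\min(\delta,1/A)$, \ $\ell\gets\lceil\gamma^{-1}\ln(1/\eta)\rceil$
\State \textbf{if} $\|\bz(y_0)-\bz(y_1)\|>K$ \textbf{then return} {\em Surrogate}
\State Draw $\ell$ independent probes from $\mu$
\State \Return {\em Independent} if one of them has $\|Z_t(\rho\be)-Z_t(0)\|\ge\rho/(2K)$, else {\em Surrogate}
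\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:special}
Suppose Assumptions~\ref{A:victim} and~\ref{A:indep} hold, and $\epsilon\le\min(\delta,1/A)/A$, where $A=11K^4\kappa$.
Then Algorithm~\ref{alg:special} has failure probability $\eta$, makes at most $2\ell+2$ queries, and never errs on a surrogate.
\end{theorem}

For fixed $\delta$, the tolerance is of order $\kappa^{-2}$.
Section~\ref{sec:lower} shows that these assumptions allow nothing better.

\subsection{General Case}
\label{sec:prop:general}

The obstacle at $\kappa^{-2}$ comes from victims whose Jacobian loses rank.
We now exclude them.

\begin{assumption}[Regular victim]
\label{A:regular}
$\|DM_t(0)\|\le K$ and $\sigma_d(DM_t(0))\ge1/K$ for $\mu$-almost every $t$.
\end{assumption}

This concerns $M$ alone, so the owner can check it for each probe.
It is all that we need for a constant tolerance.
Our test also has a \emph{fast mode}, which asks the same of independent models (see Remark~\ref{rem:rank}).

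\begin{assumption}[Regular independent models; fast mode only]
\label{A:fast}
If $Z$ is independent, its witnesses with $\sigma_d(DZ_t(0))\ge1/K$ have $\mu$-measure at least $\gamma$.
\end{assumption}

Let $H>0$ be a sufficiently small constant that depends only on $K$ and $d$.
For the rest of this section, Assumptions~\ref{A:victim} and~\ref{A:regular} hold, and
\begin{equation}
\rho=H\delta/K,\qquad \epsilon\le H\rho,\qquad \sigma=H\kappa^{-d}.
\label{eq:params}
\end{equation}
Given a probe $t$, we rescale both models to the closed unit ball $\BB\subset\R^{d+1}$:
\[
f(x)=\frac{M_t(\rho x)-M_t(0)}{\rho},\qquad g(x)=\frac{Z_t(\rho x)-Z_t(0)}{\rho}.
\]
Let $J(x,r)$ be the matrix with columns $(g(x+r'\be_j)-g(x))/r'$ for $j=1,\dots,d+1$, where $r'=r/\sqrt{d+1}$.
It estimates $Dg(x)$ from $d+2$ queries.

\begin{definition}
\label{defn:objects}
The probe is \emph{accepted} if $J=J(0,1)$ satisfies $\|J\|\le2K$ and $\|J\be\|\ge1/(2K)$, and, in fast mode, $\sigma_d(J)\ge1/(2K)$.
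A \emph{collision} is a pair $x,x'\in\BB$ with
\[
\|f(x)-f(x')\|>3H+\kappa\,\|g(x)-g(x')\|.
\]
A \emph{thick point} is a point $p$ with $\|p\|\le1/2$ and $\sigma_{d+1}(Dg(p))\ge2\sigma$.
\end{definition}

A surrogate can get a probe accepted, since its reconstruction error may be magnified.
But it then obeys two constraints.

\begin{lemma}
\label{lem:surrogate}
Let $Z$ be an $(\epsilon,\kappa)$-surrogate with $\|\bz(y_0)-\bz(y_1)\|\le K$.
On an accepted probe, (a)~there is no collision, and (b)~for each $\xi\in(0,1]$, the set $g(\BB)$ is covered by at most $(13K^3\kappa/\xi)^d$ balls of radius~$\xi$.
\end{lemma}

A smooth model must violate one of these constraints, and we can locate the violation.
Below, the constants in $O(\cdot)$ depend only on $K$ and $d$.

\begin{lemma}
\label{lem:search}
There is a deterministic procedure {\sc Search} that queries $g$ in $\BB$ and returns a collision, a point of norm at most $1/2$, or failure.
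It makes $O(\kappa^{d(d+1)})$ queries in the default mode.
In fast mode it makes $O(\log\kappa)$ queries, and $O(\log\log\kappa)$ if $d'=d$.
If $Z$ is smooth and the probe is accepted, it returns a collision or a thick point.
\end{lemma}

An estimated Jacobian of rank $d+1$ does not yet clear the suspect, since a surrogate can imitate it on a few known points.
So we check that the estimate predicts the answers to random queries, on a rapidly shrinking sequence of scales.
Set
\[
R=\lceil\log(d+2)\rceil,\qquad \lambda=\eta\,(13K^3\kappa)^{-d}\left(\frac{\sigma}{14K}\right)^{R(d+1)},\qquad \lambda_j=\lambda^{2^j}.
\]
The \emph{dimension check} at $p$ starts from $p_0=p$.
In round $j=0,\dots,R-1$, it computes $J_j=J(p_j,\lambda_j)$, draws $v_j$ uniformly from $\BB$, and queries $p_{j+1}=p_j+\lambda_jv_j$.
It \emph{passes} if in every round
\begin{equation}
\sigma_{d+1}(J_j)\ge\sigma,\qquad \|g(p_{j+1})-g(p_j)\|\le3K\lambda_j,\qquad \|g(p_{j+1})-g(p_j)-\lambda_jJ_jv_j\|\le\lambda_{j+1}.
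\label{eq:check}
\end{equation}

\begin{lemma}
\label{lem:dimension}
Consider an accepted probe and a point $p$ with $\|p\|\le1/2$.
If $Z$ is smooth and $p$ is thick, the dimension check always passes.
If $Z$ is as in Lemma~\ref{lem:surrogate}, it passes with probability at most $\eta$.
\end{lemma}

Lemmas~\ref{lem:surrogate},~\ref{lem:search}, and~\ref{lem:dimension} show that an independent model yields evidence that a surrogate is unlikely to produce.
Algorithm~\ref{alg:general} collects this evidence.

\begin{algorithm}[h]
\caption{\ourmethod (General case)}
\label{alg:general}
\begin{algorithmic}[1]
\State \textbf{if} $\|\bz(y_0)-\bz(y_1)\|>K$ \textbf{then return} {\em Surrogate}
\State Draw $\ell=\lceil\gamma^{-1}\ln(1/\eta)\rceil$ independent probes from $\mu$
\State \textbf{if} none is accepted \textbf{then return} {\em Surrogate} \Comment{Def.~\ref{defn:objects}}
\State Run {\sc Search} on the first accepted probe \Comment{Lemma~\ref{lem:search}}
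\State \textbf{if} it returns a collision \textbf{then return} {\em Independent}
\State \textbf{if} it returns a point where the dimension check passes \textbf{then return} {\em Independent}
\State \Return {\em Surrogate}
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Main theorem]
\label{thm:main}
For all $K$ and $d$ there is a constant $\epsilon_0>0$ with the following property.
Suppose Assumptions~\ref{A:victim},~\ref{A:indep}, and~\ref{A:regular} hold, and $\epsilon\le\epsilon_0\delta$.
Then, for every $\kappa$, Algorithm~\ref{alg:general} has failure probability $\eta$ and makes
\begin{enumerate}
\item[(a)] $O\big(\gamma^{-1}\log(1/\eta)+\kappa^{d(d+1)}\big)$ queries in the default mode;
\item[(b)] $O\big(\gamma^{-1}\log(1/\eta)+\log\kappa\big)$ queries in fast mode, under Assumption~\ref{A:fast};
\item[(c)] $O\big(\gamma^{-1}\log(1/\eta)+\log\log\kappa\big)$ queries in fast mode, under Assumption~\ref{A:fast}, if $d'=d$.
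\end{enumerate}
The constants depend only on $K$ and $d$.
If $d'=d$, the algorithm never errs on a surrogate.
\end{theorem}

\textbf{How the search works:}
In fast mode, we project the suspect's output onto $d$ dimensions.
The level set of this projection is a curve, along which the victim's embedding changes at a constant rate.
Newton's method reaches a distant point of the curve in $O(\log\log\kappa)$ steps.
If $d'=d$, this gives a collision.
Otherwise, the remaining coordinates may have changed along the curve, and bisection finds a place where they do so.
That place is a thick point.
The default mode scans a grid, and a topological argument shows that the scan succeeds.

\textbf{Selecting $\kappa$:}
The owner only needs an upper bound on the distortion.
Overestimating it does not reduce the tolerance.
In case~(c), squaring $\kappa$ adds a constant number of queries.

\textbf{Scope of the guarantee:}
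As in the theorem of~\citep{copycop}, features are continuous, independent models are smooth, and $Z$ is a fixed function.
A model outside both classes, such as an independent ReLU network, may receive either label.
The test also relies on exact answers.
The dimension check uses steps of relative size $(\eta/\kappa)^{O(1)}$, with an exponent that grows with $d$, which can be far below floating-point precision.

\section{Lower Bounds}
\label{sec:lower}

We now show that our tolerances, and all our query counts except that of the default mode, have the right order.
All results in this section take $K=10$.
The hard surrogates use transformations that are bi-Lipschitz on all of $\R^d$, so the bounds do not depend on the slack in~\eqref{eq:phi}.

\subsection{Reconstruction Error}

If a single model is both independent and a surrogate, no number of queries can help.

\begin{theorem}
\label{thm:tolerance}
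(a) For every $\kappa\ge3000$, there are $M$ and $Z$ that satisfy the conditions of Assumptions~\ref{A:victim} and~\ref{A:indep}, such that $Z$ is a $(2\cdot10^5\kappa^{-2},\kappa)$-surrogate of $M$.
They also satisfy the assumptions that~\citep{copycop} places on the victim, the independent model, and the transformation.

(b) For all $d'\ge d$, there are $M$ and $Z$ that satisfy the conditions of all four assumptions of Section~\ref{sec:prop}, such that $Z$ is a $(\delta,\kappa)$-surrogate of $M$ for every $\kappa$.
\end{theorem}

\subsection{Number of Queries}

Set $\delta=1$, and fix $d'\ge d$ and $\epsilon\in(0,1]$.
Suppose that for every victim satisfying Assumptions~\ref{A:victim} and~\ref{A:regular}, some test with at most $q$ queries has failure probability $\eta$ under Assumptions~\ref{A:indep} and~\ref{A:fast}.
The test may be adaptive and randomized, and may query any inputs.
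Let $q^*$ be the least such $q$.

First, a test must find a witness.

\begin{lemma}
\label{lem:lbgamma}
$q^*\ge(4\gamma)^{-1}\ln((1-\eta)/\eta)$.
\end{lemma}

With a spare coordinate, a surrogate can agree with an independent model outside a few thin slabs.
Finding a slab is as hard as binary search.

\begin{lemma}
\label{lem:lblog}
If $d'>d$, then $q^*\ge\frac12\log(\kappa\epsilon^2)-6$.
\end{lemma}

Without a spare coordinate, a surrogate can store part of the victim's embedding in the low-order digits of its output.
It has $\Omega(\log\log\kappa)$ scales to choose from, and $q$ queries can inspect only $O(q)$ of them.

\begin{lemma}
\label{lem:lbloglog}
If $d'=d\ge2$, then $q^*=\Omega(\log\log\kappa)$, with a constant that depends only on $\epsilon$.
\end{lemma}

Together with Theorem~\ref{thm:main}, these lemmas determine the query complexity.

\begin{theorem}
\label{thm:lower}
For $0<\epsilon\le\epsilon_0$, with constants that depend only on $d$ and $\epsilon$,
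\[
q^*=\begin{cases}
\Theta\big(\gamma^{-1}\log(1/\eta)+\log\kappa\big) & \text{if } d'>d,\\
\Theta\big(\gamma^{-1}\log(1/\eta)+\log\log\kappa\big) & \text{if } d'=d\ge2.
\end{cases}
\]
\end{theorem}

\section{Conclusions}
\label{sec:conc}

We showed that distorting the embeddings cannot hide an accurate copy of a regular GNN.
\ourmethod tolerates a constant reconstruction error at every distortion.
Against regular independent models, it pays for the distortion with an optimal number of extra queries, of order $\log\kappa$ or $\log\log\kappa$.
Without regularity, the best tolerance is of order $\kappa^{-2}$.

We have not determined the optimal query count when only the victim is regular, or the best dependence on $d$ and $K$.
Our results are theoretical, and a practical version would need to handle rounded outputs and piecewise linear networks.

\begin{thebibliography}{99}
\small
\bibitem{bradshaw26} Z.~P. Bradshaw. What your model threw away and why you'll want it back: Masking, fingerprinting, and privacy from discarded geometry. arXiv:2607.13046, 2026.
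\bibitem{pregip} E.~Dai, M.~Lin, and S.~Wang. PreGIP: Watermarking the pretraining of graph neural networks for deep IP protection. In \emph{KDD}, 2025.
\bibitem{eg92} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.
\bibitem{feather19} J.~Feather, A.~Durango, R.~Gonzalez, and J.~McDermott. Metamers of neural networks reveal divergence from human perceptual systems. In \emph{NeurIPS}, 2019.
\bibitem{ks03} R.~Krauthgamer and O.~Sasson. Property testing of data dimensionality. In \emph{SODA}, 2003.
\bibitem{lukas21} N.~Lukas, E.~Jiang, X.~Li, and F.~Kerschbaum. SoK: How robust is image classification deep neural network watermarking? arXiv:2108.04974, 2021.
\bibitem{mmmr18} S.~Mahabadi, K.~Makarychev, Y.~Makarychev, and I.~Razenshteyn. Nonlinear dimension reduction via outer bi-Lipschitz extensions. In \emph{STOC}, 2018.
\bibitem{mcshane34} E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.
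\bibitem{nanda22} V.~Nanda, T.~Speicher, C.~Kolling, J.~P. Dickerson, K.~P. Gummadi, and A.~Weller. Measuring representational robustness of neural networks through shared invariances. In \emph{ICML}, 2022.
\bibitem{copycop} R.~Nandakumar and D.~Chakrabarti. CopyCop: Ownership verification for graph neural networks. arXiv:2605.05360, 2026.
\bibitem{nrw95} E.~Novak, K.~Ritter, and H.~Wo\'zniakowski. Average-case optimality of a hybrid secant-bisection method. \emph{Math. Comp.}, 64:1517--1539, 1995.
\bibitem{patarin08} J.~Patarin. The ``coefficients H'' technique. In \emph{Selected Areas in Cryptography}, 2008.
\bibitem{credit} B.~Shen, Z.~Cheng, N.~Z. Gong, F.~Yao, and Y.~Dong. CREDIT: Certified ownership verification of deep neural networks against model extraction attacks. arXiv:2602.20419, 2026.
\bibitem{cited} B.~Shen, M.~S. Seraj, Z.~Cheng, S.~Chakraborty, and Y.~Dong. CITED: A decision boundary-aware signature for GNNs towards model extraction defense. arXiv:2602.20418, 2026.
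\bibitem{shen22} Y.~Shen, X.~He, Y.~Han, and Y.~Zhang. Model stealing attacks against inductive graph neural networks. In \emph{IEEE Symposium on Security and Privacy}, 2022.
\bibitem{grove} A.~Waheed, V.~Duddu, and N.~Asokan. GrOVe: Ownership verification of graph neural networks using embeddings. arXiv:2304.08566, 2023.
\end{thebibliography}

\appendix
\section{Remarks and Proofs}
\label{sec:app:proofs}

\begin{remark}
\label{rem:compare}
In~\citep{copycop}, the victim and the independent model have bounded Hessians and bounded embeddings (Assumption~3.1 there).
The owner samples tuples $(G,X,i,\bm w)$ such that $\bh_i$ is stationary when node $i$'s features move along $\bm w$.
A fraction $\gamma_M$ of these are not stationary for the independent model (Assumption~3.7 there).
Turn each tuple into a probe by letting $V\be$ be that movement and $V\be_j=0$ for $j\le d$.
As $K\to\infty$, the set of witnesses increases to the set of probes with $DZ_t(0)\be\ne0$.
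So, if $M$ is not constant on feasible inputs, Assumptions~\ref{A:victim} and~\ref{A:indep} hold with $\gamma=\gamma_M/4$ for all large $K$.
How large depends on the two models, as does the requirement in~\citep{copycop} that $\delta$ be small.
It does not depend on $\kappa$.
\end{remark}

\begin{remark}
\label{rem:rank}
For Assumptions~\ref{A:regular} and~\ref{A:fast}, we can instead draw $V\be_1,\dots,V\be_d$ as independent uniform unit vectors, and then divide $V$ by $\sqrt{d+1}$.
If the derivative of $\bh_i(G,X;F)$ in $X$ has rank at least $d$, then almost surely so does $DF_t(0)$.
When this is true of almost every sampled input, the singular value bounds fail on a fraction of probes that vanishes as $K\to\infty$.
The owner discards the probes on which they fail for $M$.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
By~\eqref{eq:phi}, $K\ge c\,(\|\bh(y_0)-\bh(y_1)\|-3\epsilon)\ge c/(2K)$.
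Hence $C\le\kappa c\le2K^2\kappa$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:special}]
Let $Z$ be a surrogate that reaches line~3.
Since $\epsilon\le A^{-2}\le1/(6K)$, Lemma~\ref{lem:scale} applies.
Stationarity gives $\|M_t(\rho\be)-M_t(0)\|\le K\rho^2/2$, so
\[
\|Z_t(\rho\be)-Z_t(0)\|\le2K^2\kappa\left(\frac{K\rho^2}{2}+2\epsilon\right)\le\frac{5K^3\kappa\rho}{A}<\frac{\rho}{2K}.
\]
Thus the answer is {\em Surrogate}.
An independent model always reaches line~3.
At a witness, it has $\|Z_t(\rho\be)-Z_t(0)\|\ge\rho/K-K\rho^2/2\ge\rho/(2K)$.
The probability of drawing no witness is at most $(1-\gamma)^\ell\le\eta$.
\end{proof}

In the rest of this section, the parameters are those of~\eqref{eq:params}, and we ignore the null set of probes excluded by the assumptions.
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $K$ and $d$.
Except in query counts, they do not depend on $H$.
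We use finitely many inequalities that hold once $H$ is small in terms of $K$ and $d$, and fix $H$ to satisfy them all.

The derivative $Df$ is $H$-Lipschitz on $\BB$, with $Df(0)=DM_t(0)$, so $\|Df\|\le2K$.
If $Z$ is smooth, $Dg$ is also $H$-Lipschitz.
Taylor's theorem then gives
\begin{equation}
\|g(x')-g(x)-Dg(x)(x'-x)\|\le\tfrac H2\|x'-x\|^2,\qquad \|J(x,r)-Dg(x)\|\le Hr,
\label{eq:taylor}
\end{equation}
whenever the points involved lie in $\BB$.
If in addition the probe is accepted, then on all of $\BB$,
\begin{equation}
\|Dg(x)-J\|\le2H,\qquad \|Dg(x)\|\le3K.
\label{eq:nearJ}
\end{equation}
For an accepted probe, we write $\bn=J\be/\|J\be\|$.

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
Since $\epsilon/\rho\le H$, Definition~\ref{defn:surrogate} gives
\[
c\,(\|f(x)-f(x')\|-3H)\le\|g(x)-g(x')\|\le C(\|f(x)-f(x')\|+2H).
\]
Take $x=\be/\sqrt{d+1}$ and $x'=0$.
Stationarity gives $\|f(x)\|\le H$, and acceptance gives $\|g(x)\|\ge1/(2K\sqrt{d+1})$.
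So $3CH\ge1/(2K\sqrt{d+1})$, which forces $C\ge1$ for small $H$.
Hence $c\ge1/\kappa$, and the left inequality proves~(a).

For (b), the rescaled values $(\hbh-M_t(0))/\rho$ over $\BB$ lie in the ball of radius $3K$ in $\R^d$.
By comparing volumes, a maximal $(\xi/C)$-separated set of these values has at most $(1+6KC/\xi)^d$ elements.
This is at most $(13K^3\kappa/\xi)^d$ by Lemma~\ref{lem:scale}.
By~\eqref{eq:phi}, the balls of radius $\xi$ around the corresponding values of $g$ cover $g(\BB)$.
\end{proof}

\begin{lemma}[Block triangular maps]
\label{lem:block}
Let $L$ be a linear map on a Euclidean space $W$, and let $W_1,W_2$ be subspaces whose dimensions sum to $\dim W$.
Let $\|Q\|\le1$, $\|L\|\le\Lambda$, and $0<\alpha,\beta\le\Lambda$.
Suppose that $\|QLx\|\ge\alpha\|x\|$ on $W_1$, and that $QLx=0$ and $\|Lx\|\ge\beta\|x\|$ on $W_2$.
Then $\|Lx\|\ge\frac{\alpha\beta}{3\Lambda}\|x\|$ on $W$.
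\end{lemma}
\begin{proof}[Proof of Lemma~\ref{lem:block}]
The hypotheses give $W_1\cap W_2=\{0\}$, so each $x\in W$ is $x_1+x_2$ with $x_j\in W_j$.
Since $QLx=QLx_1$, we have $\|x_1\|\le\|Lx\|/\alpha$.
Then $\|x_2\|\le\|Lx-Lx_1\|/\beta\le(1+\Lambda/\alpha)\|Lx\|/\beta$.
Adding the two bounds gives $\|x\|\le(\alpha+\beta+\Lambda)\|Lx\|/(\alpha\beta)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search} in fast mode]
We describe and analyze the procedure for a smooth $Z$.
On other models, it returns failure if a query would leave $\BB$, a matrix to be inverted is singular, a bound below on the number of steps is exceeded, or the output point has norm above $1/2$.

\emph{Step 1: the projection.}
Let $U$ be the span of the top $d$ left singular vectors of $J$, and let $U'\subseteq U\cap\bn^\perp$ have dimension $d-1$.
Let the rows of $P\in\R^{d\times d'}$ be an orthonormal basis of $\spn(\bn)\oplus U'$, and put $B=PJ$.
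Apply Lemma~\ref{lem:block} to $L=J^T$, with $W_1=\spn(\bn)$, $W_2=U'$, $Q=\be^T$, $\alpha=\beta=1/(2K)$, and $\Lambda=2K$.
This gives $\sigma_d(B)\ge b:=1/(24K^3)$.

Let $v$ be a unit vector spanning $\ker B$.
Since $\|B\be\|=\|J\be\|\ge1/(2K)$ and $\|B\|\le2K$, the sine of the angle between $v$ and $\be$ is at least $1/(4K^2)$.
The kernel of $Df(0)$ is $\spn(\be)$, so Assumption~\ref{A:regular} gives
\begin{equation}
\|Df(0)v\|\ge1/(4K^3).
\label{eq:moves}
\end{equation}
Let $B^+$ be the pseudoinverse of $B$, so that $\Pi=B^+B$ is the orthogonal projection onto $v^\perp$.
Define $\Psi=B^+Pg:\BB\to v^\perp$ and $\theta=2H/b$.
Then $Pg=B\Psi$, the derivative $D\Psi$ is $\theta$-Lipschitz, and $\|D\Psi-\Pi\|\le\theta$ by~\eqref{eq:nearJ}.
Hence
\begin{equation}
\|\Psi(x)-\Psi(x')-\Pi(x-x')\|\le\theta\|x-x'\|.
\label{eq:almost}
\end{equation}
We call $\|\Psi(x)\|$ the \emph{residual} of $x$, and $\langle x,v\rangle$ its \emph{height}.
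Put $k=\lceil\log(\kappa/H)\rceil$ and $\zeta=4^{-k}\le(H/\kappa)^2$.
For small $H$, we have $\theta+\zeta\le1/100$.

\emph{Step 2: Newton's method.}
At a point $x$ with residual $r\in(0,1/100]$, let $T$ be the restriction of $B^+PJ(x,r)$ to $v^\perp$.
By~\eqref{eq:taylor}, $T$ is within $\theta r$ of $D\Psi(x)|_{v^\perp}$, and hence within $2\theta$ of the identity.
The point $x^+=x-T^{-1}\Psi(x)$ has the same height as $x$, and
\[
\|x^+-x\|\le2r,\qquad \|\Psi(x^+)\|\le\theta r\cdot2r+\tfrac\theta2(2r)^2\le r^2 .
\]
To \emph{correct} a point, we repeat this step until its residual is at most $\zeta$.
Each step takes $O(1)$ queries, and the total movement is at most four times the initial residual.
So, starting from norm at most $1/3$ and residual at most $1/100$, all queries stay in $\BB$.

\emph{Step 3: a distant point.}
By~\eqref{eq:almost}, the residual of $v/4$ is at most $\theta/4$.
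Correcting it takes at most $\lceil\log(2k)\rceil=O(\log\log\kappa)$ steps, and gives a point $x^*$ with $\|x^*-v/4\|\le\theta$.
Put $a=1/(32K^3)$.
By~\eqref{eq:moves},
\[
\|f(x^*)\|\ge2a-H-2K\theta\ge a+3H.
\]
If $(0,x^*)$ is a collision, we return it.
Otherwise, $\|g(x^*)\|\ge a/\kappa$.
When $d'=d$ this cannot happen, since $P$ is then orthogonal and $\|g(x^*)\|=\|B\Psi(x^*)\|\le2K\zeta<a/\kappa$.
So for $d'=d$ the procedure stops here, and returns failure if it has no collision.

\emph{Step 4: bisection.}
For $j=0,\dots,k$, we maintain points $p,p'$ with residuals at most $\zeta$ and heights in $[0,1/4]$, such that
\begin{equation}
\langle p'-p,v\rangle=2^{-j}/4,\qquad \|g(p')-g(p)\|\ge2^{-j}a/\kappa.
\label{eq:invariant}
\end{equation}
We start with $(0,x^*)$.
By~\eqref{eq:almost}, such points satisfy
\[
\|p\|,\|p'\|\le\frac{1/4+\zeta}{1-\theta}\le\frac13,\qquad \|p'-p\|\le\frac{2^{-j}/4+2\zeta}{1-\theta}\le2^{-j}.
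\]
For $j<k$, we correct the midpoint of $p$ and $p'$, and call the result $p''$.
By the triangle inequality, $(p,p'')$ or $(p'',p')$ satisfies~\eqref{eq:invariant} for $j+1$, and we keep that pair.

The midpoint has residual at most $\zeta+\theta\|p'-p\|^2/8\le\min(1/100,\,2^{-(2j+1)})$.
So its correction takes at most $\lceil\log(2k/(2j+1))\rceil\le2+\log(k/(j+1))$ steps.
Summing over $j<k$, the total is at most $2k+\log(k^k/k!)\le4k=O(\log\kappa)$.

\emph{Step 5: the last point is thick.}
At $j=k$, we return $p$.
Let $w=2^k(p'-p)$, so that $\|w\|\le1$.
By~\eqref{eq:taylor}, \eqref{eq:invariant}, and $Pg=B\Psi$,
\[
\|Dg(p)w\|\ge a/\kappa-H2^{-k}\ge a/(2\kappa),\qquad \|PDg(p)w\|\le2^k\cdot4K\zeta+H2^{-k}\le5KH/\kappa.
\]
The map $PDg(p):v^\perp\to\R^d$ has all singular values at least $b-2H\ge b/2$.
So we can subtract from $w$ a vector in $v^\perp$ of norm $O(H/\kappa)$ to get $w'$ with $PDg(p)w'=0$.
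For small $H$, we have $\|w'\|\le2$ and $\|Dg(p)w'\|\ge a/(4\kappa)$.
Now apply Lemma~\ref{lem:block} with $L=Dg(p)$, $W_1=v^\perp$, $W_2=\spn(w')$, and $Q=P$.
It gives $\sigma_{d+1}(Dg(p))=\Omega(1/\kappa)$, which is at least $2\sigma$ for small $H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search} in the default mode]
Take a $\sigma$-net of the ball $\frac12\BB$ that consists of $O(\sigma^{-(d+1)})=O(\kappa^{d(d+1)})$ points of that ball.
Compute $J(x,\sigma)$ at each of them.
If two net points form a collision, return them.
Otherwise, return a net point that maximizes $\sigma_{d+1}(J(x,\sigma))$.

Suppose $Z$ is smooth and no two net points collide.
It suffices to find $x\in\frac12\BB$ with $\sigma_{d+1}(Dg(x))\ge3\sigma$.
Indeed, by~\eqref{eq:taylor} the returned point $p$ then has $\sigma_{d+1}(Dg(p))\ge3\sigma-3H\sigma\ge2\sigma$.
By passing to the nearest net points and using $\kappa\sigma\le H$, we get
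\begin{equation}
\|f(x)-f(x')\|\le13KH+\kappa\|g(x)-g(x')\|\qquad\forall x,x'\in\tfrac12\BB.
\label{eq:nocollision}
\end{equation}

\emph{Step 1: a slice on which $\bn^Tg$ vanishes.}
Let $\Theta=(f,\bn^Tg):\BB\to\R^{d+1}$.
Its derivative is within $3H$ of the linear map $L_0x=(Df(0)x,\bn^TJx)$.
Apply Lemma~\ref{lem:block} with $W_1=\be^\perp$, $W_2=\spn(\be)$, and $Q$ the projection onto the first $d$ coordinates.
This gives $\sigma_{d+1}(L_0)\ge b':=1/(18K^3)$.
For small $H$ and $\|y\|\le b'/8$, the map $x\mapsto x-L_0^{-1}(\Theta(x)-y)$ is a $\frac12$-contraction of $\frac14\BB$ into itself.
So $\Theta(x)=y$ has a unique solution there.
By the inverse function theorem, this solution is $C^1$ for $\|y\|<b'/8$, with derivative of norm at most $2/b'$.
Let $\mathcal{C}=[-r,r]^d$, where $r=b'/(16\sqrt d)$.
Taking $y=(u,0)$, we obtain a $C^1$ map $x:\mathcal{C}\to\frac14\BB$ with
\[
f(x(u))=u,\qquad \bn^Tg(x(u))=0,\qquad \|Dx(u)\|=O(1).
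\]
Put $\Gamma(u)=g(x(u))$.

\emph{Step 2: $\Gamma$ has rank $d$ somewhere.}
We use McShane's formula~\citep{mcshane34} to define $\chi:\mathcal{C}\to\R^d$ by
\[
\chi_j(u)=\min_{u'\in\mathcal{C}}\big(u'_j+\kappa\|\Gamma(u)-\Gamma(u')\|\big).
\]
The triangle inequality and~\eqref{eq:nocollision} give
\begin{equation}
|\chi_j(u)-\chi_j(u')|\le\kappa\|\Gamma(u)-\Gamma(u')\|,\qquad u_j-13KH\le\chi_j(u)\le u_j.
\label{eq:chi}
\end{equation}
For small $H$, we have $13KH\le r/2$.
So for each $y\in\frac12\mathcal{C}$, the continuous map $u\mapsto y+u-\chi(u)$ sends $\mathcal{C}$ into itself.
By Brouwer's theorem it has a fixed point, where $\chi(u)=y$.
Thus $\chi(\mathcal{C})\supseteq\frac12\mathcal{C}$.

Since $\chi$ is Lipschitz, it is differentiable almost everywhere, and $\mathrm{vol}(\chi(\mathcal{C}))\le\int_{\mathcal{C}}|\det D\chi|$ by the area formula~\citep[Chapter~3]{eg92}.
Hence some interior point $u$ has $|\det D\chi(u)|\ge2^{-d}$.
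By~\eqref{eq:chi}, $\|D\chi(u)w\|\le\sqrt d\,\kappa\|D\Gamma(u)w\|=O(\kappa)\|w\|$ for all $w$.
The determinant bound therefore gives $\sigma_d(D\chi(u))=\Omega(\kappa^{1-d})$, and so $\sigma_d(D\Gamma(u))=\Omega(\kappa^{-d})$.

\emph{Step 3: one more direction.}
Let $W_2$ be the range of $Dx(u)$, which has dimension $d$.
On $W_2$, the map $L=Dg(x(u))$ satisfies $\bn^TL=0$ and $\|Lw\|=\Omega(\kappa^{-d})\|w\|$.
Also, $|\bn^TL\be|\ge1/(2K)-2H$ by~\eqref{eq:nearJ}.
Lemma~\ref{lem:block}, with $W_1=\spn(\be)$ and $Q=\bn^T$, gives $\sigma_{d+1}(L)=\Omega(\kappa^{-d})$.
This is at least $3\sigma$ for small $H$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dimension}]
We have $\lambda\le\sigma/14\le1/14$ and $\|p_j-p\|\le2\lambda$, so all queries lie in $\BB$.
Suppose $Z$ is smooth and $p$ is thick.
By~\eqref{eq:taylor}, $\|J_j-Dg(p)\|\le3H\lambda\le\sigma$, which gives the first condition of~\eqref{eq:check}.
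The second follows from~\eqref{eq:nearJ}.
The left side of the third is at most $H\lambda_j^2/2+H\lambda_j^2\le\lambda_{j+1}$.

Now let $Z$ be as in Lemma~\ref{lem:surrogate}.
Fix $y\in\R^{d'}$, and let $E_y$ be the event that the check passes and $\|g(p_R)-y\|\le\lambda_R$.
On $E_y$, the second condition gives $\|g(p_{j+1})-y\|\le3K\sum_{i=j+1}^R\lambda_i\le6K\lambda_{j+1}$.
So, for every $j<R$, the other two conditions give
\begin{equation}
\sigma_{d+1}(J_j)\ge\sigma\qquad\text{and}\qquad\|g(p_j)+\lambda_jJ_jv_j-y\|\le7K\lambda_{j+1}.
\label{eq:trap}
\end{equation}
Both $p_j$ and $J_j$ are determined by $v_0,\dots,v_{j-1}$.
Given these, the set of $v_j$ that satisfy~\eqref{eq:trap} is empty or has diameter at most $14K\lambda_{j+1}/(\sigma\lambda_j)$.
It therefore lies in a ball of that radius.
Multiplying the conditional probabilities,
\[
\Pr(E_y)\le\prod_{j=0}^{R-1}\left(\frac{14K\lambda_{j+1}}{\sigma\lambda_j}\right)^{d+1}=\left(\frac{14K}{\sigma}\right)^{R(d+1)}\left(\frac{\lambda_R}{\lambda}\right)^{d+1}.
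\]
Sum this over the centers of the cover in Lemma~\ref{lem:surrogate}(b), with $\xi=\lambda_R$.
Since $\lambda_R\le\lambda^{d+2}$, the check passes with probability at most
\[
(13K^3\kappa)^d\left(\frac{14K}{\sigma}\right)^{R(d+1)}\frac{\lambda_R}{\lambda^{d+1}}\le(13K^3\kappa)^d\left(\frac{14K}{\sigma}\right)^{R(d+1)}\lambda=\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\epsilon_0=H^2/K$, so that~\eqref{eq:params} holds.
An independent model gets past line~1.
By~\eqref{eq:taylor}, each of its witnesses is accepted (in fast mode, each witness from Assumption~\ref{A:fast}).
So some probe is accepted with probability at least $1-(1-\gamma)^\ell\ge1-\eta$.
In that case, Lemmas~\ref{lem:search} and~\ref{lem:dimension} show that the answer is {\em Independent}.

A surrogate that reaches line~4 has no collision, by Lemma~\ref{lem:surrogate}.
Given the probe and the returned point, it passes the dimension check with probability at most $\eta$, by Lemma~\ref{lem:dimension}.
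If $d'=d$, it never passes, since $\sigma_{d+1}(J_0)=0$.
Apart from {\sc Search}, the algorithm makes at most $2+(d+2)\ell+(d+3)R$ queries.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{sec:app:lower}

In all constructions, feasible graphs have one node, and every model outputs zero on all other graphs.
We identify a model with a function of that node's features.
Except in Theorem~\ref{thm:tolerance}(a), the features are $(u,s)\in\R^d\times\R$, every probe has $V=I$, and the victim is
\[
M(u,s)=u.
\]
Unless stated otherwise, the feasible inputs are $y_0=(0,0)$ and $y_1=(\be_1,0)$, and $\mu$ is concentrated at $y_0$.
This victim satisfies Assumptions~\ref{A:victim} and~\ref{A:regular}.
We pad outputs with zeros to reach dimension $d'$.

Let $\psi(x)=6x^5-15x^4+10x^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right.
It is $C^2$, with $0\le\psi'\le2$ and $|\psi''|\le6$.

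\begin{proof}[Proof of Theorem~\ref{thm:tolerance}]
(a) Let $D=d=d'=1$, and let the feature $x$ be uniform on $[-1,1]$, so that $\mathcal{Y}\subseteq[-2,2]$.
Put $b=300/\kappa\le1/10$, and define on $[-2,2]$
\[
h(x)=5+\int_0^x\big(\sqrt{s^2+b^2}-b\big)\,ds,\qquad \hat h(x)=5+\int_0^x\max(h'(s),b)\,ds,\qquad z(x)=\exp(x).
\]
The probes are at $x=0$, with $V\be_1=0$ and $V\be=\pm1$ equally likely.
Take $y_0=-1$ and $y_1=1$.
We have $h'(0)=0$, $|h''|\le1$, $h(1)-h(-1)\ge1-2b$, $z'(0)=1$, $|z''|\le8$, and $z(1)-z(-1)\le3$.
So the conditions of Assumptions~\ref{A:victim} and~\ref{A:indep} hold.

Since $h'(s)<b$ only for $|s|<\sqrt3\,b$, we have $|\hat h-h|\le2b^2\le2\cdot10^5\kappa^{-2}$.
Also, $b\le\hat h'\le2$ and $1\le\hat h(-2)\le5$.
Define $\phi=z\circ\hat h^{-1}$ on $\hat h([-2,2])$.
Extend it continuously, by the line through the origin on the left and with slope one on the right.
All its slopes lie between $\exp(-2)/5$ and $\exp(2)/b$.
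So $\phi(0)=0$, and $\phi$ is bi-Lipschitz with distortion at most $5\exp(4)/b\le\kappa$.

Two assumptions of~\citep{copycop} remain.
Both $h$ and $z$ must be bounded above and away from zero, which is clear.
Their Assumption~3.13 asks that the mean relative change $|z(x\pm\delta)-z(x)|/|z(x)|$ be the same at the victim's stationary points as at random points.
This holds because the ratio does not depend on $x$.

(b) Take $Z(u,s)=u+s\be_1$.
It is linear, with $\|DZ\|=\sqrt2$, $\|DZ\,\be\|=1$, and $\sigma_d(DZ)\ge1$.
On $\mathcal{Y}$ we have $|s|\le\delta$, so $Z$ is a surrogate with error $\delta$ and an isometric $\phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lbgamma}]
Let the feasible inputs be $(4j\be_1,0)$ for $j=1,\dots,N$.
Let $\mu$ be uniform on them, and let $y_0,y_1$ be the first two.
Include each $j$ in a set $T$ independently with probability $2\gamma$, and put
\[
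Z_T(u,s)=u+\be_1\sin s\sum_{j\in T}\psi(2-|u_1-4j|).
\]
The summands are nonzero on disjoint sets, and the second derivative of $Z_T$ has norm at most $8$.
Each $j\in T$ gives a witness with $\sigma_d\ge1$.
So $Z_T$ satisfies Assumptions~\ref{A:indep} and~\ref{A:fast} with probability $1-o(1)$ as $N\to\infty$.

The victim is a surrogate of itself.
A run on $M$ touches at most $q$ of the summands, and the run on $Z_T$ is identical if $T$ avoids them.
Hence $\eta+o(1)\ge(1-\eta)(1-2\gamma)^q\ge(1-\eta)\exp(-4\gamma q)$.
Letting $N\to\infty$ gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lblog}]
Put $\lambda=\epsilon/4$, $\alpha=21/\kappa$, and $\omega=\sqrt\alpha/\lambda\le19/(\epsilon\sqrt\kappa)$.
If $\omega\ge1/2$, the claimed bound is negative, so assume $\omega<1/2$.
Writing $\{x\}$ for the fractional part, define the staircase
\[
S(x)=\lfloor x\rfloor+\psi\big((\{x\}-1+\omega)/\omega\big).
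\]
Draw $\theta$ uniformly from $[0,1)$, and let $S_\theta(u)=S(u_1/\lambda+\theta)$.
We call an input \emph{steep} if $\{u_1/\lambda+\theta\}>1-\omega$.
At all other inputs, $S_\theta(u)=\lfloor u_1/\lambda+\theta\rfloor$.

The independent model is
\[
Z_\theta(u,s)=(\alpha S_\theta(u),u_2,\dots,u_d,\sin s).
\]
Its Jacobian is diagonal, has norm at most one, and is $6$-Lipschitz because $\alpha=\omega^2\lambda^2$.
At the origin, the last $d$ diagonal entries equal one.
So Assumptions~\ref{A:indep} and~\ref{A:fast} hold.

Let $w$ be the $1$-periodic, $1$-Lipschitz triangular wave with $w(x)=x$ for $|x|\le1/4$.
The surrogate is $Z'_\theta=\phi\circ\hbh$, where
\begin{align*}
\hbh(u,s)&=\big(\lambda S_\theta(u)+\tfrac\lambda4\sin s,\;u_2,\dots,u_d\big),\\
\phi(v)&=\big(\alpha v_1/\lambda-\alpha\, w(v_1/\lambda),\;v_2,\dots,v_d,\;4w(v_1/\lambda)\big).
\end{align*}
We have $\|\hbh-u\|\le3\lambda\le\epsilon$, and $\phi$ is $(7/\lambda)$-Lipschitz.
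Since $v_1=\lambda\phi_1(v)/\alpha+\lambda\phi_{d+1}(v)/4$, it has a linear left inverse of norm at most $3\lambda/\alpha$.
So its distortion is at most $21/\alpha=\kappa$.
When $S_\theta(u)$ is an integer, $w(\hbh_1/\lambda)=\frac14\sin s$.
Hence $Z'_\theta=Z_\theta$ at every input that is not steep.

Fix the test's coins, and run it on the ideal model obtained from $Z_\theta$ by replacing $S$ with the floor function.
As $\theta$ varies, each query has at most two possible answers.
So these runs involve fewer than $2^q$ distinct queries in total, each of which is steep with probability $\omega$.
If none is steep, the runs on $Z_\theta$ and $Z'_\theta$ both equal the ideal run.
A correct test gives different answers on these two models with probability at least $1-2\eta\ge1/2$.
Thus $2^q\omega\ge1/2$, and $q\ge\log(\epsilon\sqrt\kappa/38)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lbloglog}]
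Consider a test with at most $q$ queries; clearly $q\ge1$.
Put
\[
\lambda=\epsilon/4,\quad m=\lceil4/\lambda\rceil+1,\quad N=100mq^2,\quad \beta=1/(100q),\quad L=20q,
\]
and define scales $r_1=a_0/N$ and $r_{k+1}=r_k^4$, where $a_0\le1$ is a small absolute constant.
We write $\bar u=(u_1,u_2)$.
In this proof, the distance between two queries is the distance between their points $\bar u$.

\emph{Step 1: the independent models.}
Fix a smooth $b:\R^2\to[0,1]$ that equals $1$ on the disc of radius $2$ and vanishes outside the disc of radius $3$.
Draw independent coefficients $n_{k,c}$ uniformly from $\{0,\dots,N-1\}$, and put
\[
F(\bar u)=u_2+\sum_{k=1}^L\sum_{c\in\ZZ^2}r_k^3\,n_{k,c}\,b(\bar u/r_k-c),\qquad Z(u,s)=(\sin s,F(\bar u),u_3,\dots,u_d).
\]
For $i=0,1,2$, the $i^{th}$ derivative of level $k$ has norm $O(Nr_k^{3-i})$, with an absolute constant.
So for small $a_0$, the function $F-u_2$ is at most $\lambda$ in absolute value, and its gradient and Hessian have norm at most $1/2$.
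In particular, $F$ is $2$-Lipschitz.
The rows of $DZ(0)$ are orthogonal, with norms in $[1/2,3/2]$, and $\|DZ(0)\be\|=1$.
Hence every such $Z$ satisfies Assumptions~\ref{A:indep} and~\ref{A:fast}.

\emph{Step 2: a scale that the test rarely inspects.}
The distances among at most $q$ points meet at most $2q$ of the windows $[4r_{k+1},4r_k)$, $k=1,\dots,L$.
To see this, take a minimum spanning tree.
The distance between two points lies in $[x,qx]$, where $x$ is the length of the longest edge on the tree path between them.
Each of these fewer than $q$ intervals meets at most two windows, since $r_k/r_{k+1}>q$.

Run the test on the random model $Z$.
By averaging, there is a $k$ whose window contains a distance between queries with probability at most $2q/L=1/10$.
Fix this $k$, and write $r=r_k$ and $\tau=r^3$.

\emph{Step 3: the surrogates.}
Draw $\theta,\theta'$ uniformly from $[0,1)$, and $\pi_i$ uniformly from $\{0,\dots,m-1\}$ for each $i\in\ZZ$, all independently.
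Every real $y$ has a unique expression
\[
y=\tau(\theta'+mi+\nu+\alpha),\qquad i\in\ZZ,\quad \nu\in\{0,\dots,m-1\},\quad \alpha\in[0,1).
\]
We call $i$ its \emph{block}, $\nu$ its \emph{slot}, and $\alpha$ its \emph{phase}.
Let $T_j(y)$ be the number with block $i$, slot $(\pi_i+j)\bmod m$, and phase $\min(\alpha,1-\beta)$.
Define
\[
j(\bar u)=\lfloor u_1/\lambda+\theta\rfloor,\qquad F'(\bar u)=T_{j(\bar u)}(F(\bar u)),\qquad Z'(u,s)=(\sin s,F'(\bar u),u_3,\dots,u_d).
\]
On $\mathcal{Y}$ we have $|u_1|\le2$, so $j$ takes at most $m$ consecutive values.
If two points of $\mathcal{Y}$ have different $j$, their values of $F'$ differ in block or slot, and so are at least $\beta\tau$ apart.
Since $\lambda m\le5$, it follows that $\lambda j=w\circ F'$ on $\mathcal{Y}$ for a $\Lambda$-Lipschitz function $w$, where $\Lambda=5/(\beta\tau)$.
A real Lipschitz function extends to all of $\R$ with the same constant~\citep{mcshane34}, and we extend $w$ in this way.
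Then $Z'=\phi\circ\hbh$ on $\mathcal{Y}$, where
\[
\hbh(u,s)=(\lambda j(\bar u)+\lambda\sin s,\;F'(\bar u),\;u_3,\dots,u_d),\qquad \phi(v)=\Big(\frac{v_1-w(v_2)}{\lambda},\;v_2,\dots,v_d\Big).
\]
As $|F'-F|\le m\tau\le\lambda$, we have $\|\hbh-u\|\le2\sqrt2\,\lambda\le\epsilon$.
The map $\phi$ is $(3\Lambda/\lambda)$-Lipschitz, and its inverse is $3\Lambda$-Lipschitz.
Since $500q\le1/r$ and $9/\lambda\le1/r$, its distortion is at most $9\Lambda^2/\lambda\le r^{-9}\le r_L^{-9}$.

\emph{Step 4: most runs on $Z$ are good.}
Call a query a \emph{leader} if it is at distance at least $4r$ from all earlier queries.
Its \emph{coefficient} is $n_{k,c}$, where $c$ is the lattice point nearest to $\bar u/r$, with ties broken by a fixed rule.
The bump $b(\cdot/r-c)$ equals $1$ within distance $r$ of the leader, and vanishes at distance $4r$ or more.
A run on $Z$ is \emph{good} if:
\begin{enumerate}
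\item[(i)] no distance between queries lies in $[4r^4,4r)$;
\item[(ii)] each leader has its coefficient in $[m,N-m)$, and its value of $F$ is at least $m\tau$ away from all earlier values;
\item[(iii)] all observed values of $F$ have phase at most $1-\beta$, and any two queries at distance below $4r^4$ have the same $j$, and values of $F$ with the same block and slot.
\end{enumerate}
Condition (i) fails with probability at most $1/10$.
Next, the event that a given query is a leader with lattice point $c$ does not depend on $n_{k,c}$, since on this event that coefficient affects no earlier answer.
So, given this event, the coins, and all other coefficients, $n_{k,c}$ is uniform.
The leader's value of $F$ is then a constant plus $\tau n_{k,c}$, and at most $2m+2mq$ values of $n_{k,c}$ violate~(ii).
Hence (ii) fails with probability at most $4mq^2/N=1/25$.
Finally, the run is independent of $\theta$ and $\theta'$.
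So (iii) fails with probability at most
\[
q\beta+q^2\left(4r^4/\lambda+8r^4/\tau\right)\le1/100+12q^2r\le1/50.
\]
In total, the run is good with probability more than $4/5$.

\emph{Step 5: good transcripts are at least as likely under $Z'$.}
Fix the coins, $\theta$, and $\theta'$.
A transcript is the list of queries and answers, and only finitely many can occur on $Z$.
Fix a transcript $\mathcal{T}$ of a good run.
A model produces $\mathcal{T}$ exactly when it takes the listed values at the listed points.
By~(i), being at distance below $4r^4$ is an equivalence relation on these points.
Each class contains exactly one leader, namely its first query.
Let $n_1,\dots,n_p$ be the leaders' coefficients, which are distinct variables, and condition on all other coefficients.
On the $i^{th}$ class, $F$ is then a fixed function plus $\tau n_i$.
So the conditional probability that the run on $Z$ is good and produces $\mathcal{T}$ is either $0$ or $N^{-p}$.

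Suppose it is $N^{-p}$.
By~(iii), the listed values of $F$ on the $i^{th}$ class share a block and a slot.
By~(ii), there are $m$ values of $n_i$ in $\{0,\dots,N-1\}$ that keep $F$ in this block on the class, and they leave the phases unchanged.
Since $j$ is constant on the class, one value of $\pi$ at this block then makes $F'$ equal to the listed values on the whole class.
Different classes have different blocks, by~(ii).
So $Z'$ produces $\mathcal{T}$ with conditional probability at least $(m/N)^pm^{-p}=N^{-p}$.

We remove the conditioning and sum over the transcripts with verdict {\em Independent}.
A correct test returns this verdict on $Z$ with probability at least $3/4$.
So it does so on $Z'$ with probability at least $3/4-1/5>\eta$.
By Step~3, this is impossible if $\kappa\ge r_L^{-9}$.
Therefore $\log\kappa<9\cdot4^{L-1}\log(N/a_0)$.
For fixed $\epsilon$, this gives $\log\log\kappa=O(q)$.
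\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The upper bounds are Theorem~\ref{thm:main}(b) and~(c).
Since $\eta\le1/4$, Lemma~\ref{lem:lbgamma} gives $q^*=\Omega(\gamma^{-1}\log(1/\eta))$, and in particular $q^*\ge1$.
So Lemma~\ref{lem:lblog} gives $q^*=\Omega(\log\kappa)$ for $d'>d$, and Lemma~\ref{lem:lbloglog} gives $q^*=\Omega(\log\log\kappa)$ for $d'=d\ge2$.
The larger of two lower bounds is at least half their sum.
\end{proof}

\end{document}
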